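\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Adv}{\mathsf{Adv}}
\allowdisplaybreaks[4]

\begin{document}

\title{The Exact Bayesian Advantage of Re-Identification in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A re-identification attack in the shuffle model tries to locate a target user's message among $n$ randomly permuted messages. Su, Cheng and Wang computed the optimal success probability $\beta_n(P,Q)$ in the basic setting, where the target samples from $P$ and everyone else from $Q$. For users who apply an $\varepsilon$-differentially private local randomizer to arbitrary inputs, they proved the upper bound $e^{\varepsilon}/n$, and they left $(\varepsilon,\delta)$-private randomizers open.

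We determine the worst-case success probability exactly, for every $n$ and every local randomizer $\R$, private or not. For a target with input $x_1$ it equals $\sup_x\beta_n(\R(x_1),\R(x))$. In other words, the adversary does best when all other users hold the same input. This follows from a sharp inequality for arbitrary message distributions: the success probability is at most the integral of the product of the ROC curves between the target and the other users.

As a consequence, the largest success probability allowed by $(\varepsilon,\delta)$-differential privacy has a closed form, which is at most $\delta+e^{\varepsilon}/n$. We also obtain the exact, dimension-free value for the Gaussian mechanism, whose clone and blanket bounds become vacuous in high dimension.
\end{abstract}

\section{Introduction}

In the shuffle model, users hand their messages to a trusted party, which releases them in a uniformly random order \cite{Prochlo,cheu19}. The resulting anonymity is used to build cryptographic protocols \cite{Ishai06} and to amplify local differential privacy \cite{Erlingsson19,Balle2019,Feldman2021}.

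Su, Cheng and Wang \cite{SCW} proposed to measure this anonymity directly. Each user $i\in[n]$ independently draws a message from a distribution $P_i$. An adversary who knows $P_1,\dots,P_n$ sees the shuffled messages and has to point to the message of user~1. Write $\beta_n(P_1;P_2,\dots,P_n)$ for the best success probability. They solved the \emph{basic setting}, in which $P_1=P$ and $P_2=\dots=P_n=Q$, and we keep their notation $\beta_n(P,Q)$ for its value.

Their main theorem concerns shuffle differential privacy (DP). Here $P_i=\R(x_i)$ for a local randomizer $\R$, and $\beta_n(\R,x_1)$ denotes the worst case over $x_2,\dots,x_n$. For an $\varepsilon$-DP randomizer they proved
\begin{equation}\label{eq:old}
\beta_n(\R,x_1)\le\frac Mn\le\frac{e^{\varepsilon}}{n},\quad
M=\sup_{x,y}\frac{\Pr[\R(x_1)=y]}{\Pr[\R(x)=y]},
\end{equation}
and showed that $n\beta_n(\R,x_1)\to M$ as $n\to\infty$. The proof keeps one mixture component common to all users and discards the rest. It does not determine the value at a given $n$, and the case of $(\varepsilon,\delta)$-DP randomizers is left open in \cite[Sec.~VI-A]{SCW}.

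Two voting examples show where the difficulty lies. First, let each voter name a uniformly random candidate other than her favorite. When there are many candidates, any two voters are almost indistinguishable. Yet no component is common to all inputs, so a decomposition gives no bound at all. Second, let voter~1 choose uniformly among $n-1$ candidates, and let the other $n-1$ voters be known to support one candidate each. The average of their distributions is exactly $P_1$. Still, the adversary succeeds with probability $1/2$, by looking for the name that appears twice. So heterogeneous users cannot be replaced by their average, and the best guess depends on the whole collection of messages.

We show that the worst case nevertheless has a simple description. Let $H_{P,Q}(u)$ be the ROC curve of a pair of distributions, that is, the largest acceptance probability under $Q$ of a test that accepts with probability at most $u$ under $P$. Our main inequality (Theorem~\ref{thm:main}) states that, for all distributions,
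\begin{equation}\label{eq:main}
\beta_n(P_1;P_2,\dots,P_n)\le\int_0^1\prod_{i=2}^n H_{P_1,P_i}(u)\dd u .
\end{equation}
Equality is possible for every choice of the $n-1$ curves. From \eqref{eq:main} we deduce that, for every local randomizer and every $n$,
\begin{equation}\label{eq:exact}
\beta_n(\R,x_1)=\sup_{x}\beta_n(\R(x_1),\R(x)).
\end{equation}
This replaces \eqref{eq:old} by an identity, and it needs no privacy assumption. In particular, the maximum of $\beta_n(\R,x_1)$ over all $(\varepsilon,\delta)$-DP randomizers is
\begin{equation}\label{eq:epsdelta}
\delta+\frac1n\left[e^{\varepsilon}-(e^{\varepsilon}-e^{-\varepsilon})\Big(\frac{e^{\varepsilon}+\delta}{e^{\varepsilon}+1}\Big)^{n}-e^{-\varepsilon}\delta^n\right].
\end{equation}

The proof of \eqref{eq:main} discards no part of any distribution. We first study a \emph{flat setting}, in which each $P_i$ is $P_1$ conditioned on a set $S_i$. Whenever the target's message falls in $S_i$, it can be exchanged with the message of user $i$ without changing the likelihood. These exchanges impose a family of constraints on every adversary, and a suitable combination of the constraints shows that nested sets are the worst case. General distributions are then sliced into flat layers.

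\textbf{We make the following contributions:}
\begin{itemize}
\item We prove the sharp inequality \eqref{eq:main} for arbitrary heterogeneous users (Theorems~\ref{thm:main} and~\ref{thm:tight}).
\item We determine the worst-case success probability of every local randomizer at every $n$ (Theorem~\ref{thm:exact}).
\item We find the optimal bounds under $f$-DP and $(\varepsilon,\delta)$-DP, which settles the case left open in \cite{SCW} (Corollary~\ref{cor:fdp} and Theorem~\ref{thm:epsdelta}).
\item We give the exact relation between the advantage and total variation. We also show that \eqref{eq:exact} fails for two guesses, and we determine the success probability for any number of guesses up to an absolute constant (Section~\ref{sec:connections}).
\end{itemize}

\section{Background}

\subsection{Differential privacy}

Messages lie in an arbitrary measurable space $\mathbb{Y}$, and all sets and functions on it are assumed to be measurable. A local randomizer assigns a distribution $\R(x)$ on $\mathbb{Y}$ to each input $x\in\mathbb{X}$.

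\begin{definition}[Local Differential Privacy]
Let $\varepsilon\ge0$ and $\delta\in[0,1]$. A local randomizer $\R$ is $(\varepsilon,\delta)$-DP if
\[
\Pr[\R(x)\in T]\le e^{\varepsilon}\Pr[\R(x')\in T]+\delta
\]
for all $x,x'\in\mathbb{X}$ and $T\subseteq\mathbb{Y}$. It is $\varepsilon$-DP if this holds with $\delta=0$.
\end{definition}

\subsection{ROC curves}\label{sec:roc}

A \emph{test} is a function $\phi:\mathbb{Y}\to[0,1]$.

\begin{definition}[ROC Curve]
For distributions $P,Q$ and $u\in[0,1]$, let
\[
H_{P,Q}(u)=\sup\{\E_Q\phi:\ \phi\text{ a test},\ \E_P\phi\le u\}.
\]
\end{definition}

The function $1-H_{P,Q}$ is the trade-off function of Dong, Roth and Su \cite{DRS}. A trade-off function $f$ is \emph{symmetric} if $f=1-H_{P,Q}=1-H_{Q,P}$ for some $P,Q$. A local randomizer is \emph{$f$-DP} if $H_{\R(x),\R(x')}\le1-f$ for all $x,x'$.

We need the Neyman--Pearson lemma in a layered form. Write the Lebesgue decomposition of $Q$ with respect to $P$ as $Q=qP+Q^{\perp}$. We choose the density $q$ to be $+\infty$ on a $P$-null set that carries $Q^{\perp}$, and finite elsewhere. Put
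\[
\eta=Q^{\perp}(\mathbb{Y}),\qquad S(t)=\{q>t\},\qquad s(t)=P(S(t)).
\]
The layer-cake representation \cite{LiebLoss} gives, for every set $T$,
\begin{equation}\label{eq:layers}
Q(T)=Q^{\perp}(T)+\int_0^\infty P(T\cap S(t))\dd t .
\end{equation}
The \emph{rank} of a message $y$ is the random variable
\[
U=P(\{q>q(y)\})+V\cdot P(\{q=q(y)\}),
\]
where $V$ is uniform on $[0,1]$ and independent of $y$.

\begin{lemma}\label{lem:roc}
If $y\sim P$, its rank is uniform on $[0,1]$. Moreover, for every $u\in[0,1]$,
\[
H_{P,Q}(u)=\Pr_{y\sim Q}[U\le u]=\eta+\int_0^\infty\min\{u,s(t)\}\dd t .
\]
\end{lemma}

This lemma is classical. Appendix~\ref{app:roc} contains a proof.

\section{Problem formulation}

\subsection{Re-identification attack with heterogeneous users}

Game~\ref{game} is the game of \cite{SCW}, written for arbitrary distributions. The adversary $\mathcal{A}$ knows the distributions, may be randomized, and is computationally unbounded. Throughout, $n\ge2$ and $1\le k\le n$.

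\renewcommand{\algorithmcfname}{Game}
\begin{algorithm}[t]
Draw $y_i\sim P_i$ independently for $i\in[n]$\\
Draw a uniform permutation $\sigma$ of $[n]$\\
$\by_\sigma\gets(y_{\sigma(1)},\dots,y_{\sigma(n)})$\\
$G\gets\mathcal{A}(\by_\sigma)$, a set of $k$ positions\\
\textbf{return} $\sigma^{-1}(1)\in G$
\caption{$\mathbf{GuessGame}^{P_1,\dots,P_n}_{\mathcal{A}}(k)$}\label{game}
\end{algorithm}

\begin{definition}
Let $\beta_n^k(P_1;P_2,\dots,P_n)$ be the supremum over $\mathcal{A}$ of the probability that Game~\ref{game} returns $\mathbf{True}$. We abbreviate $\beta_n^k(P;Q,\dots,Q)$ to $\beta_n^k(P,Q)$, and we omit $k$ when $k=1$.
\end{definition}

For a fixed vector $\by\in\mathbb{Y}^n$, let
\[
a_i(\by)=\Pr[\sigma^{-1}(i)\in\mathcal{A}(\by_\sigma)]
\]
be the probability that the adversary selects the message of user $i$. Its success probability is $\E\,a_1(\by)$. Let $\by^{(i)}$ be $\by$ with coordinates $1$ and $i$ exchanged.

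\begin{property}\label{prop:sym}
For all $\by$ and $i$, we have $\sum_ja_j(\by)=k$ and $a_1(\by^{(i)})=a_i(\by)$.
\end{property}

\begin{proof}
The first identity holds because $|G|=k$. Let $\tau$ be the transposition of $1$ and $i$, and let $\sigma'=\tau\circ\sigma$. Then $\sigma'$ is uniform, $(\by^{(i)})_\sigma=\by_{\sigma'}$, and $\sigma^{-1}(1)=(\sigma')^{-1}(i)$. This gives the second identity.
\end{proof}

Our upper bounds use nothing else about the adversary. For $k=1$, it is convenient to relax the first identity.

\begin{definition}
A \emph{selection rule} is a family of functions $a_1,\dots,a_n:\mathbb{Y}^n\to[0,1]$ such that $\sum_ja_j(\by)\le1$ and $a_1(\by^{(i)})=a_i(\by)$ for all $\by$ and $i$.
\end{definition}

\subsection{Re-identification attack in Shuffle DP}

\begin{definition}[\cite{SCW}]
For a local randomizer $\R$ and an input $x_1$, let
\[
\beta_n^k(\R,x_1)=\sup_{x_2,\dots,x_n}\beta_n^k(\R(x_1);\R(x_2),\dots,\R(x_n)),
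\]
and let $\beta_n(\R)=\sup_{x_1}\beta_n(\R,x_1)$. The additive and multiplicative \emph{Bayesian advantages} are
\begin{align*}
\Adv_n^{+}(\R,x_1)&=\beta_n(\R,x_1)-1/n,\\
\Adv_n^{\times}(\R,x_1)&=n\,\beta_n(\R,x_1).
\end{align*}
\end{definition}

\subsection{Relation to earlier work}

The closest work is \cite{SCW}, whose strongest bound is the following. Suppose that $\R(x)=\gamma Q^{\mathrm{com}}+(1-\gamma)\mathrm{LO}(x)$ for all $x$, where $Q^{\mathrm{com}}$ and $\mathrm{LO}(x)$ are distributions. Let $N\sim1+\mathrm{Bin}(n-1,\gamma)$. Then \cite[Thms.~6 and~7]{SCW} give
\[
\beta_n(\R,x_1)\le\psi:=\E\,\beta_N(\R(x_1),Q^{\mathrm{com}}),
\]
where $\beta_1=1$. We call $\psi$ a \emph{decomposition bound}. The clone \cite{Feldman2021} and the blanket \cite{Balle2019} are two such decompositions, and the blanket minimizes $\psi$ \cite[Thm.~9]{SCW}. Random guessing shows that
\begin{equation}\label{eq:floor}
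\psi\ge\E\frac1N=\frac{1-(1-\gamma)^n}{\gamma n}=\frac1n\sum_{j=0}^{n-1}(1-\gamma)^j .
\end{equation}
The weight $\gamma$ is at most the blanket mass $\alpha$, which is the total mass of the pointwise infimum of the output densities. Hence no decomposition bound is useful when $\alpha\ll1/n$.

The blanket is also the tool used for heterogeneous users in the mutual-information analysis of \cite{SCWmi}. Takagi and Liew \cite{TL} use it to study the privacy profile of shuffled randomizers that are not pure DP. Jurado et al.\ \cite{Jurado} study an adversary who guesses the target's input instead of the position of its message.

Carey et al.\ \cite{Carey} consider an adversary who sees the message of one random user and guesses the sender. Under $(\varepsilon,\delta)$-DP with $m$ possible messages, they bound its accuracy by $(e^{\varepsilon}+\min\{n,m\}\delta)/n$. They also show that seeing all shuffled messages can help strictly, and in that setting they bound the accuracy through the expected number of distinct messages. Bounds on reconstruction and re-identification in terms of trade-off functions are known for central DP \cite{Hayes,Kulynych}.

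Some of our ingredients have antecedents. For identical decoys, equality in \eqref{eq:main} is the forced-choice formula of signal detection theory \cite{GreenSwets}, and it is another form of \cite[Thms.~2 and~4]{SCW}. Exchanging two users is a familiar step in anonymity proofs; see, for example, \cite{Montazeri}. When all $n$ users are identically distributed, Lemma~\ref{lem:swap} below is the necessary condition in Border's theorem on reduced-form auctions \cite{Border}. To our knowledge, inequality \eqref{eq:main} for heterogeneous users and the identity \eqref{eq:exact} are new.

\section{Analysis in the Flat Setting}

In the \emph{flat setting}, $P_1=P$ and $P_i=P(\,\cdot\mid S_i)$ for $i\ge2$, where $S_2,\dots,S_n$ are arbitrary sets with $s_i:=P(S_i)>0$. We put $S_1=\mathbb{Y}$ and $s_1=1$. Define
\[
I(y)=\{i\ge2:\ y\in S_i\},\qquad D(y)=1+|I(y)| .
\]
Thus $D(y)$ counts the users who could have sent $y$. Our goal is to bound the success probability by the integral of
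\[
\Lambda(u)=\prod_{i=2}^n\min\{1,u/s_i\},\qquad u\in[0,1].
\]

\subsection{Constraints on the adversary}

Fix a selection rule and let
\[
w(y)=\E\,a_1(y,y_2,\dots,y_n),
\]
so that $\E\,a_1=\int w\dd P$. For a set $L\subseteq\mathbb{Y}$, let
\[
\Gamma(L)=\int_L\ \prod_{i\in I(y)}\frac{P(S_i\cap L)}{s_i}\dd P(y).
\]

\begin{lemma}\label{lem:swap}
For every set $L\subseteq\mathbb{Y}$,
\[
\int_{\mathbb{Y}\setminus L}wD\dd P\le1-\Gamma(L).
\]
\end{lemma}

\begin{proof}
Let $i\ge2$. On the event $\{y_1\in S_i\}$, the law of $(y_1,y_i)$ is the measure $s_i^{-1}P\otimes P$ restricted to $S_i\times S_i$. This measure is symmetric, and the other messages are independent of $(y_1,y_i)$. Exchanging the two coordinates therefore gives
\[
\E\big[a_1\one\{y_1\in S_i,\,y_1\notin L\}\big]
=\E\big[a_i\one\{y_1\in S_i,\,y_i\notin L\}\big].
\]
The same identity is trivial for $i=1$. Now sum over $i\in[n]$. The left sides add up to $\int_{\mathbb{Y}\setminus L}wD\dd P$. Since $\sum_ia_i\le1$, the right sides add up to at most
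\[
\Pr[\,\exists i\in[n]:\ y_1\in S_i\text{ and }y_i\notin L\,].
\]
The complementary event is that $y_1\in L$ and $y_i\in L$ for all $i\in I(y_1)$. By independence, its probability is $\Gamma(L)$.
\end{proof}

\subsection{Linearization of the constraints}

The quantity $\Gamma(L)$ depends on the full intersection pattern of the sets $S_i$. The next lemma bounds it using only the count $D$ and the sizes $s_i$.

\begin{lemma}\label{lem:linear}
For every set $L\subseteq\mathbb{Y}$ and every $u\in(0,1]$,
\[
\Gamma(L)\ge\Lambda(u)\left(\int_LD\dd P-\sum_{i=2}^n\min\{u,s_i\}\right).
\]
\end{lemma}

\begin{proof}
Put $b_i=P(S_i\cap L)$ and $c_i=\min\{u,s_i\}$. For $P$-almost every $y\in L$, we have $b_i>0$ for all $i\in I(y)$. Fix such a $y$. Using in turn $c_i\le s_i$, $e^z\ge1+z$ and $\ln z\ge1-1/z$, we get
\begin{align*}
\prod_{i\in I(y)}\frac{b_i}{s_i}
&=\prod_{i\in I(y)}\frac{c_i}{s_i}\prod_{i\in I(y)}\frac{b_i}{c_i}
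\ \ge\ \Lambda(u)\prod_{i\in I(y)}\frac{b_i}{c_i}\\
&\ge\Lambda(u)\Big(1+\sum_{i\in I(y)}\ln\frac{b_i}{c_i}\Big)\\
&\ge\Lambda(u)\Big(D(y)-\sum_{i\in I(y)}\frac{c_i}{b_i}\Big).
\end{align*}
Integrate over $L$. The term $c_i/b_i$ is present on the set $S_i\cap L$, which has measure $b_i$. So the last sum integrates to $\sum_{i\ge2:\,b_i>0}c_i\le\sum_{i=2}^nc_i$.
\end{proof}

\subsection{Derivation of the bound}

\begin{theorem}\label{thm:flat}
In the flat setting, every selection rule satisfies
\[
\E\,a_1(\by)\le\int_0^1\Lambda(u)\dd u .
\]
\end{theorem}

\begin{proof}
Relabel users $2,\dots,n$ so that $s_1\ge s_2\ge\dots\ge s_n$. Let $\lambda_r=\Lambda(s_r)$, so that $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$. For $2\le r\le n$, put
\[
\omega_r=\frac1{r-1}-\frac1r=\frac1{r(r-1)},\qquad L_r=\{D\ge r\}.
\]

\textbf{Step 1: combining the constraints.}
Since $1\le D\le n$, telescoping gives
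\[
\frac1{D(y)}=\frac1n+\sum_{r=2}^n\omega_r\one\{y\notin L_r\}.
\]
Multiply by $wD$ and integrate. Applying Lemma~\ref{lem:swap} to $L=\emptyset$ and to each $L_r$, we obtain
\begin{align}
\int w\dd P&\le\frac1n+\sum_{r=2}^n\omega_r\big(1-\Gamma(L_r)\big)\nonumber\\
&=1-\sum_{r=2}^n\omega_r\Gamma(L_r).\label{eq:step1}
\end{align}
Next apply Lemma~\ref{lem:linear} to $L_r$ with $u=s_r$. With the notation $h(j)=j\sum_{r=2}^j\omega_r\lambda_r$, this gives
\begin{align}
\sum_{r=2}^n\omega_r\Gamma(L_r)\ge{}&\int h(D)\dd P\nonumber\\
&-\sum_{r=2}^n\omega_r\lambda_r\Big((r-2)s_r+\sum_{i=r}^ns_i\Big).\label{eq:step2}
\end{align}

\textbf{Step 2: the function $h$ is concave.}
We have $h(1)=0$. For $2\le j\le n$, the increments of $h$ are
\[
\theta_j:=h(j)-h(j-1)=\sum_{r=2}^j\omega_r\lambda_r+\frac{\lambda_j}{j}.
\]
They are nonincreasing, because for $2\le j<n$,
\[
\theta_{j+1}-\theta_j=\frac{\lambda_{j+1}}{j(j+1)}+\frac{\lambda_{j+1}}{j+1}-\frac{\lambda_j}{j}
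=\frac{\lambda_{j+1}-\lambda_j}{j}\le0 .
\]
The set $I(y)$ consists of $D(y)-1$ indices from $\{2,\dots,n\}$. Hence
\[
h(D(y))=\sum_{j=2}^{D(y)}\theta_j\ge\sum_{i\in I(y)}\theta_i .
\]
Integrating, and using $1/r=(r-1)\omega_r$, we find
\begin{align*}
\int h(D)\dd P&\ge\sum_{i=2}^n\theta_is_i\\
&=\sum_{r=2}^n\omega_r\lambda_r\Big((r-1)s_r+\sum_{i=r}^ns_i\Big).
\end{align*}
Together with \eqref{eq:step1} and \eqref{eq:step2}, this yields
\begin{equation}\label{eq:step3}
\int w\dd P\le1-\sum_{r=2}^n\omega_r\lambda_rs_r .
\end{equation}

\textbf{Step 3: identifying the integral.}
Set $s_{n+1}=\lambda_{n+1}=0$. For $1\le r\le n$, the function $\Lambda$ is a constant multiple of $u^{r-1}$ on $[s_{r+1},s_r]$. On that interval it has the antiderivative $u\Lambda(u)/r$. Therefore
\[
\int_0^1\Lambda(u)\dd u=\sum_{r=1}^n\frac{s_r\lambda_r-s_{r+1}\lambda_{r+1}}{r}.
\]
Here $s_1\lambda_1=1$, and for $2\le r\le n$ the coefficient of $s_r\lambda_r$ is $-\omega_r$. So the sum equals the right side of \eqref{eq:step3}.
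\end{proof}

\section{Analysis in the General Setting}

\subsection{Reduction to the flat setting}

\begin{theorem}\label{thm:main}
For all distributions $P_1,\dots,P_n$ on $\mathbb{Y}$,
\[
\beta_n(P_1;P_2,\dots,P_n)\le\int_0^1\prod_{i=2}^nH_{P_1,P_i}(u)\dd u .
\]
\end{theorem}

\begin{proof}
For $i\ge2$, let $P_i^{\perp}$, $\eta_i$, $S_i(t)$ and $s_i(t)$ be the objects of Section~\ref{sec:roc} for the pair $(P_1,P_i)$. By \eqref{eq:layers}, we have $\eta_i+\int_0^\infty s_i(t)\dd t=1$, and the messages can be generated as follows, independently across users.
\begin{itemize}
\item User $i$ draws a level $t_i\in[0,\infty]$. Its law has density $s_i(t)$ on $[0,\infty)$ and an atom of mass $\eta_i$ at $\infty$.
\item If $t_i<\infty$, then $s_i(t_i)>0$ almost surely, and the user draws $y_i$ from $P_1(\,\cdot\mid S_i(t_i))$.
\item If $t_i=\infty$, the user draws $y_i$ from $P_i^{\perp}/\eta_i$.
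\end{itemize}
Put $\xi_i(u)=\min\{1,u/s_i(t_i)\}$ if $t_i<\infty$, and $\xi_i(u)=1$ otherwise. By Lemma~\ref{lem:roc},
\begin{equation}\label{eq:xi}
\E\,\xi_i(u)=\eta_i+\int_0^\infty\min\{s_i(t),u\}\dd t=H_{P_1,P_i}(u).
\end{equation}

Fix an adversary, and let $J=\{1\}\cup\{i\ge2:t_i<\infty\}$. Condition on all the levels and on the messages of the users outside $J$. The users in $J$ then form a flat setting. By Property~\ref{prop:sym}, the functions $(a_i)_{i\in J}$, regarded as functions of $(y_i)_{i\in J}$, form a selection rule. By Theorem~\ref{thm:flat}, the conditional success probability is at most
\[
\int_0^1\prod_{i=2}^n\xi_i(u)\dd u .
\]
This also holds when $J=\{1\}$, since the integral is then $1$. The levels are independent, so taking expectations and using \eqref{eq:xi} proves the theorem.
\end{proof}

\subsection{Tightness analysis}

Theorem~\ref{thm:main} is the best possible bound in terms of the curves $H_{P_1,P_i}$.

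\begin{theorem}\label{thm:tight}
For all distributions $P$ and $Q$,
\begin{equation}\label{eq:basic}
\beta_n(P,Q)=\int_0^1H_{P,Q}(u)^{n-1}\dd u .
\end{equation}
Moreover, for all $P_1,\dots,P_n$ there are $\tilde P_1,\dots,\tilde P_n$ that satisfy $H_{\tilde P_1,\tilde P_i}=H_{P_1,P_i}$ for every $i\ge2$ and give equality in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
In the basic setting, let the adversary compute the rank of each message, with independent randomness, and select the largest. By Lemma~\ref{lem:roc}, the target's rank is uniform, and the other ranks are independent with distribution function $H_{P,Q}$. A tie with the target has probability zero. So the adversary succeeds with the probability given in \eqref{eq:basic}, and Theorem~\ref{thm:main} shows that this is optimal.

For the second claim, let $\tilde P_1$ be uniform on $[0,1]$, and let $\tilde P_i$ have distribution function $H_{P_1,P_i}$ on $[0,1]$. The test $\one_{[0,u]}$ shows that $H_{\tilde P_1,\tilde P_i}\ge H_{P_1,P_i}$. The reverse inequality holds because, by Lemma~\ref{lem:roc}, taking ranks is a post-processing that maps $(P_1,P_i)$ to $(\tilde P_1,\tilde P_i)$. The adversary who selects the largest message succeeds with probability $\int_0^1\prod_{i\ge2}H_{P_1,P_i}(u)\dd u$.
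\end{proof}

\begin{corollary}\label{cor:holder}
For all distributions $P_1,\dots,P_n$,
\[
\beta_n(P_1;P_2,\dots,P_n)\le\prod_{i=2}^n\beta_n(P_1,P_i)^{1/(n-1)} .
\]
\end{corollary}

\begin{proof}
Apply H\"older's inequality, with $n-1$ equal exponents, to the bound in Theorem~\ref{thm:main}. Then use \eqref{eq:basic}.
\end{proof}

\section{Exact Bayesian Advantage in Shuffle DP}

\subsection{Lossless reduction to the basic setting}

\begin{theorem}\label{thm:exact}
For every local randomizer $\R$, every $x_1\in\mathbb{X}$ and every $n\ge2$,
\begin{align*}
\beta_n(\R,x_1)&=\sup_{x\in\mathbb{X}}\beta_n(\R(x_1),\R(x))\\
&=\sup_{x\in\mathbb{X}}\int_0^1H_{\R(x_1),\R(x)}(u)^{n-1}\dd u .
\end{align*}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:holder}, the success probability on inputs $x_2,\dots,x_n$ is at most $\max_{i\ge2}\beta_n(\R(x_1),\R(x_i))$. The inputs $x_2=\dots=x_n=x$ give the reverse inequality. The second line is \eqref{eq:basic}.
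\end{proof}

Theorem~\ref{thm:exact} implies \eqref{eq:old}. Indeed, if $\R(x_1)\le M\cdot\R(x)$ for all $x$, then $H_{\R(x_1),\R(x)}(u)\le1-(1-u)/M$, and integration gives $\Adv_n^{\times}(\R,x_1)\le M(1-(1-1/M)^n)$.

The theorem also covers independent random inputs $x_i\sim V_i$. Revealing $x_2,\dots,x_n$ can only help the adversary. So the worst case over $V_2,\dots,V_n$ is given by the same formula, with $\R(x_1)$ read as the law of the target's message.

\subsection{Optimal bounds under differential privacy}

\begin{corollary}\label{cor:fdp}
If $\R$ is $f$-DP, then
\[
\beta_n(\R)\le\int_0^1(1-f(u))^{n-1}\dd u .
\]
For every symmetric trade-off function $f$, some $f$-DP randomizer attains equality for all $n$.
\end{corollary}

\begin{proof}
The bound is immediate from Theorem~\ref{thm:exact}. If $f=1-H_{P,Q}=1-H_{Q,P}$, then the randomizer with $\R(0)=P$ and $\R(1)=Q$ is $f$-DP, and it attains equality by \eqref{eq:basic}.
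\end{proof}

\begin{theorem}\label{thm:epsdelta}
Let $\kappa=(e^{\varepsilon}+\delta)/(e^{\varepsilon}+1)$. Every $(\varepsilon,\delta)$-DP local randomizer satisfies
\[
\beta_n(\R)\le\delta+\frac{e^{\varepsilon}-(e^{\varepsilon}-e^{-\varepsilon})\kappa^n-e^{-\varepsilon}\delta^n}{n}\le\delta+\frac{e^{\varepsilon}}{n}.
\]
For every $\varepsilon$ and $\delta$, some $(\varepsilon,\delta)$-DP randomizer attains the first bound for all $n$.
\end{theorem}

\begin{proof}
The inequality that defines DP extends from sets to tests, by integrating over level sets. Applying it to $\phi$ and to $1-\phi$ shows that every $H_{\R(x),\R(x')}$ is at most
\[
H^*(u)=\min\{\delta+e^{\varepsilon}u,\ 1-e^{-\varepsilon}(1-\delta-u),\ 1\}.
\]
Let $c=(1-\delta)/(e^{\varepsilon}+1)$. On $[0,c]$, the function $H^*$ rises from $\delta$ to $\kappa$ with slope $e^{\varepsilon}$. On $[c,1-\delta]$, it rises from $\kappa$ to $1$ with slope $e^{-\varepsilon}$. On $[1-\delta,1]$, it equals $1$. Hence
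\[
\int_0^1H^*(u)^{n-1}\dd u=\frac{\kappa^n-\delta^n}{e^{\varepsilon}n}+\frac{e^{\varepsilon}(1-\kappa^n)}{n}+\delta ,
\]
and Theorem~\ref{thm:exact} gives the bound.

For equality, take the four-output mechanism of Kairouz, Oh and Viswanath \cite{KOV}:
\[
\R(0)=(0,\,c,\,e^{\varepsilon}c,\,\delta),\qquad\R(1)=(\delta,\,e^{\varepsilon}c,\,c,\,0).
\]
It is $(\varepsilon,\delta)$-DP. The indicators of $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$, together with their convex combinations, show that $H_{\R(0),\R(1)}=H^*$.
\end{proof}

For $\delta=0$, the theorem says that binary randomized response is the least anonymous $\varepsilon$-DP randomizer at every $n$. For fixed $\varepsilon$, its value differs from $e^{\varepsilon}/n$ only by a term that is exponentially small in $n$. For individual randomizers, the gain over the earlier bounds can be much larger, as we show next.

\subsection{Case studies}

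\begin{exmp}[Gaussian mechanism]
Let $\mathbb{X}$ be the Euclidean unit ball of $\mathbb{R}^d$, and let $\R(x)=\mathcal{N}(x,\nu^2I_d)$. The ROC curve of $(\R(x_1),\R(x))$ is $\Phi(\Phi^{-1}(u)+\|x-x_1\|/\nu)$, where $\Phi$ is the standard normal distribution function \cite{DRS}. Put $\mu=(1+\|x_1\|)/\nu$ and let $Z\sim\mathcal{N}(0,1)$. Theorem~\ref{thm:exact} gives, in every dimension,
\[
\beta_n(\R,x_1)=\E\big[\Phi(Z+\mu)^{n-1}\big].
\]
By a change of measure, $n\beta_n(\R,x_1)=\E\,e^{\mu Z_{\max}-\mu^2/2}$, where $Z_{\max}$ is the maximum of $n$ independent standard normal variables. The difference $Z_{\max}-\sqrt{2\ln n}$ tends to $0$ in probability. By a union bound, it exceeds $t\ge0$ with probability at most $e^{-t^2/2}$. This gives uniform integrability, so for fixed $\mu$,
\[
\Adv_n^{\times}(\R,x_1)=(1+o(1))\,e^{\mu\sqrt{2\ln n}-\mu^2/2}.
\]
Thus the success probability is $n^{-1+o(1)}$, uniformly in $d$.

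In contrast, $M=\infty$ in \eqref{eq:old}. The input farthest from $y$ is at distance $\|y\|+1$, so the blanket mass is $\alpha=\E\,e^{-\|\boldsymbol{Z}\|/\nu-1/(2\nu^2)}$ with $\boldsymbol{Z}\sim\mathcal{N}(0,I_d)$. It tends to $0$ as $d\to\infty$. By \eqref{eq:floor}, for fixed $n$ and $\nu$, every decomposition bound then tends to $1$.
\end{exmp}

\begin{exmp}[No common component]
Let $\R(x)$ be uniform on $[m]\setminus\{x\}$ for $x\in[m]$, as in the introduction, and put $\delta=1/(m-1)$. This randomizer is $(0,\delta)$-DP and has $\alpha=0$, so every decomposition bound equals $1$. For distinct inputs, the ROC curve is $\min\{1,\delta+u\}$. By Theorem~\ref{thm:exact},
\[
\beta_n(\R)=\delta+\frac{1-\delta^n}{n}.
\]
\end{exmp}

\begin{exmp}[Bitwise randomized response]
Let $\R$ flip each bit of $x\in\{0,1\}^d$ independently with probability $1/(1+e^{\varepsilon/d})$. It is $\varepsilon$-DP, with $M=e^{\varepsilon}$ and
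\[
\alpha=\Big(\frac{2}{1+e^{\varepsilon/d}}\Big)^d\le e^{-\varepsilon/2}.
\]
Fix $n\ge e^{\varepsilon/2}$. By \eqref{eq:floor}, no decomposition bounds the multiplicative advantage by less than $(1-1/e)e^{\varepsilon/2}$.

However, the Kullback--Leibler divergence between two output distributions is at most $\varepsilon\tanh(\varepsilon/(2d))\le\varepsilon^2/(2d)$. By Pinsker's inequality, $\R$ is also $(0,\varepsilon/(2\sqrt d))$-DP. Theorem~\ref{thm:epsdelta} now gives
\[
\Adv_n^{\times}(\R,x_1)\le1+\frac{n\varepsilon}{2\sqrt d},
\]
which tends to $1$ as $d\to\infty$. So even under pure DP, the best decomposition bound can be too large by a factor exponential in $\varepsilon$.
\end{exmp}

\section{Connections Between Bayesian Advantage and Hypothesis Testing}\label{sec:connections}

\subsection{Total variation}

Let $\Delta(P,Q)$ denote the total variation distance. In the basic setting, the additive advantage lies between $\Delta(P,Q)/n$ and $\Delta(P,Q)$ \cite[Thm.~5]{SCW}. The next theorem extends this relation to shuffle DP and makes both ends exact.

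\begin{theorem}\label{thm:tv}
Let $\Delta=\sup_x\Delta(\R(x_1),\R(x))$. Then
\[
\frac{\Delta+\Delta^2+\dots+\Delta^{n-1}}{n}\le\Adv_n^{+}(\R,x_1)\le\Delta-\frac{\Delta^n}{n}.
\]
Both bounds are attained for every $n$ and every $\Delta\in[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:tv}.

\subsection{Several guesses}

Theorem~\ref{thm:exact} is special to a single guess.

\begin{exmp}
Let $n\ge3$. Let $\R(0)$ be uniform on $[n-1]$, let $\R(j)=j$ for $j\in[n-1]$, and take $x_1=0$. If the other users hold $1,\dots,n-1$, exactly one message value is repeated. Hence $\beta_n^2(\R,0)=1$. If they all hold the same input, then with positive probability all $n$ messages coincide. Hence $\max_x\beta_n^2(\R(0),\R(x))<1$.
\end{exmp}

An argument that simulated the heterogeneous game from the basic games would apply to every $k$. The example shows that Theorem~\ref{thm:exact} has no proof of that kind. For general $k$, we combine the exchange argument with the clone argument of \cite{Feldman2021,SCW}.

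\begin{theorem}\label{thm:k}
Let $\varepsilon\ge0$ and $0\le\delta<1$. Suppose that $P_1(T)\le e^{\varepsilon}P_i(T)+\delta$ for all $T$ and all $i\ge2$. Then
\[
\beta_n^k(P_1;P_2,\dots,P_n)\le\delta+\frac{(k-\delta)e^{\varepsilon}}{(1-\delta)n}.
\]
\end{theorem}

This bound is enough to determine $\beta_n^k(\R,x_1)$ up to an absolute constant. Define
\[
\rho(t)=\sup\{\E_{\R(x_1)}\phi:\ x\in\mathbb{X},\ \phi\text{ a test},\ \E_{\R(x)}\phi\le t\}.
\]
This is the best rate at which the target can be detected against a single other input, at false-positive rate $t$.

\begin{theorem}\label{thm:power}
For every local randomizer $\R$ and all $x_1$, $n$ and $k$,
\begin{align*}
(1-1/e)\,\rho(1/n)&\le\beta_n(\R,x_1)\le\rho(1/n),\\
\tfrac12\,\rho(k/n)&\le\beta_n^k(\R,x_1)\le3\,\rho(k/n).
\end{align*}
\end{theorem}

These two theorems are proved in Appendices~\ref{app:k} and~\ref{app:power}.

\section{Conclusion}

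We proved a sharp bound on re-identification among heterogeneous users in terms of pairwise ROC curves. It shows that the worst case of single-message shuffle DP is exactly the basic setting, for every local randomizer and every number of users. This gives the optimal guarantees under $\varepsilon$-DP, $(\varepsilon,\delta)$-DP and $f$-DP, and it applies to randomizers whose output distributions have no common component.

With two or more guesses, identical users need not be the worst case. Our bounds for that problem are within an absolute constant of each other, and its exact value remains open.

\appendix

\subsection{Proof of Lemma~\ref{lem:roc}}\label{app:roc}

\begin{proof}
If a real random variable $X$ has distribution function $F$, and $V$ is an independent uniform variable on $[0,1]$, then $F(X^-)+V\,(F(X)-F(X^-))$ is uniform on $[0,1]$ \cite{Ruschendorf}. Taking $X=-q(y)$ with $y\sim P$ proves the first claim.

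If $q(y)>t$, then $U\le s(t)$. If $q(y)\le t$, then $U\ge s(t)$. So under $P$, the events $\{y\in S(t)\}$ and $\{U\le s(t)\}$ agree almost surely. On the set $\{q=\infty\}$, which carries $Q^{\perp}$, we have $U=0$. By \eqref{eq:layers},
\begin{align*}
\Pr_{y\sim Q}[U\le u]&=\eta+\int_0^\infty\Pr_{y\sim P}[U\le u,\ y\in S(t)]\dd t\\
&=\eta+\int_0^\infty\min\{u,s(t)\}\dd t .
\end{align*}
The test $\phi(y)=\Pr[U\le u\mid y]$ has $\E_P\phi=u$, so $H_{P,Q}(u)$ is at least this value. Conversely, every test with $\E_P\phi\le u$ satisfies
\begin{align*}
\E_Q\phi&\le\eta+\int_0^\infty\E_P[\phi\one_{S(t)}]\dd t\\
&\le\eta+\int_0^\infty\min\{u,s(t)\}\dd t .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

\begin{proof}
\textbf{Upper bound.}
We have $H_{\R(x_1),\R(x)}(u)\le\min\{1,u+\Delta\}$ for all $x$. Theorem~\ref{thm:exact} gives $\beta_n(\R,x_1)\le\Delta+(1-\Delta^n)/n$. The four-output mechanism in the proof of Theorem~\ref{thm:epsdelta}, with $\varepsilon=0$ and $\delta=\Delta$, attains this value.

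\textbf{Lower bound.}
Fix $x$, give this input to all other users, and write $P=\R(x_1)$, $Q=\R(x)$ and $\Delta_x=\Delta(P,Q)$. Choose $T$ with $P(T)-Q(T)=\Delta_x$, and let $z=1-Q(T)$. Then $z\ge\Delta_x$.

The adversary selects a uniformly random message among those in $T$, or among all messages if none lies in $T$. By the identities in \eqref{eq:floor}, it succeeds with probability $(1+z+\dots+z^{n-1})/n$ when $y_1\in T$. When $y_1\notin T$, it succeeds with probability $z^{n-1}/n$. The average of these two values with weights $Q(T)$ and $1-Q(T)$ is $1/n$. Replacing $Q(T)$ by $P(T)$ shows that the advantage is
\[
\Delta_x\cdot\frac{1+z+\dots+z^{n-2}}{n}\ge\frac{\Delta_x+\dots+\Delta_x^{n-1}}{n}.
\]
Now take the supremum over $x$.

For equality, use the pair $P=(0,1)$, $Q=(\Delta,1-\Delta)$ from \cite[Sec.~V-B]{SCW} as a two-input randomizer. Its ROC curve is $\Delta+(1-\Delta)u$, so Theorem~\ref{thm:exact} gives $\beta_n(\R,x_1)=(1+\Delta+\dots+\Delta^{n-1})/n$.
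\end{proof}

\subsection{Proof of Theorem~\ref{thm:k}}\label{app:k}

\begin{proof}
Let $q_i$ be the density of Section~\ref{sec:roc} for the pair $(P_1,P_i)$. Applying the hypothesis to $T=\{e^{\varepsilon}q_i<1\}$ gives $\E_{P_1}\min\{1,e^{\varepsilon}q_i\}\ge1-\delta$. By scaling this function down, we obtain a test $g_i\le e^{\varepsilon}q_i$ with $\E_{P_1}g_i=1-\delta$.

Put $C_i=g_iP_1/(1-\delta)$ and $\gamma=(1-\delta)e^{-\varepsilon}$. Then $C_i$ is a distribution and $P_i\ge\gamma C_i$. So we may assume that each user $i\ge2$ independently samples from $C_i$ with probability $\gamma$, and from a residual distribution otherwise. The distributions $C_i$ may differ from user to user.

Fix an adversary. Condition on the set $J$ of users $i\ge2$ who sample from $C_i$, and let $N=1+|J|$. For $i\in J$, weighting the law of $(y_1,y_i)$ by $g_i(y_1)$ gives the symmetric measure $(1-\delta)\,C_i\otimes C_i$. By Property~\ref{prop:sym} and $a_1\le1$, the conditional expectations satisfy
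\[
\E\,a_i\ge\E[a_i\,g_i(y_1)]=\E[a_1\,g_i(y_1)]\ge\E\,a_1-\delta .
\]
Since $\sum_ia_i=k$, we get $k\ge N\,\E\,a_1-(N-1)\delta$. That is, the conditional success probability is at most $\delta+(k-\delta)/N$. Finally, $N\sim1+\mathrm{Bin}(n-1,\gamma)$, so $\E[1/N]\le1/(\gamma n)$ by \eqref{eq:floor}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
Write $P=\R(x_1)$.

\textbf{Lower bounds.}
Fix $x$ and a test $\phi$ with $t:=\E_{\R(x)}\phi\le k/n$, and give the input $x$ to all other users. The adversary flags each message $y$ independently with probability $\phi(y)$. It selects $k$ flagged messages uniformly at random. If fewer than $k$ are flagged, it selects all of them and fills the set arbitrarily. With $B\sim\mathrm{Bin}(n-1,t)$, its success probability is at least
\[
\E_P\phi\cdot\E\min\Big\{1,\frac{k}{1+B}\Big\}.
\]
For $k=1$, the second factor is at least $1-(1-1/n)^n\ge1-1/e$, by \eqref{eq:floor}. For general $k$, it is at least $\E[k/(k+B)]\ge k/(k+\E B)\ge1/2$, by Jensen's inequality. Taking the supremum over $x$ and $\phi$ proves both lower bounds.

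\textbf{Upper bound for one guess.}
By Theorem~\ref{thm:exact}, we may assume that all other users sample from the same $Q=\R(x)$. For any adversary, consider the test $\phi(y)=\E\,a_1(y,y_2,\dots,y_n)$. Property~\ref{prop:sym} gives $\E_Q\phi=1/n$. Hence the success probability $\E_P\phi$ is at most $\rho(1/n)$.

\textbf{Upper bound for $k$ guesses.}
Let $\rho=\rho(k/n)$. Constant tests show that $\rho\ge k/n$, and we may assume that $\rho\le1/2$. Fix $x$ and a set $T$, and let $t=\Pr[\R(x)\in T]$. If $t\le k/n$, then $P(T)\le\rho$. Otherwise, the test $\frac{k}{nt}\one_T$ shows that $P(T)\le\rho nt/k$. So the hypothesis of Theorem~\ref{thm:k} holds for all inputs, with $\delta=\rho$ and $e^{\varepsilon}=\rho n/k$. It follows that
\[
\beta_n^k(\R,x_1)\le\rho+\frac{\rho}{1-\rho}\le3\rho .\qedhere
\]
\end{proof}

\end{document}
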